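\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Fixation thresholds for the Birth-Death and Death-Birth frequency-dependent Moran processes on general undirected graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
De Souza and Neves [arXiv:2003.05462] solved the frequency-dependent Moran process on the star graph. They found that, as the population size $N$ grows, the fixation probability becomes a step function of the initial frequency for birth-death (BD) updating, but stays smooth for death-birth (DB) updating. We ask what remains of this picture on an arbitrary connected, undirected and unweighted graph. Fitnesses depend on the frequencies in the whole population, the intensity of selection is fixed, and both types start at positive frequencies and random positions. Our main result is that, for BD updating and dominance or coordination games, every sequence of such graphs has the same limiting step function as the unstructured population. Nothing is assumed about the degrees. For DB updating the same holds if the largest vertex temperature is $o(N/\log^4N)$. If it is of order $N$, as in the star, then a slightly fitter type loses, at least temporarily, a positive fraction of the population with probability bounded away from zero. For coexistence games, finally, the BD limit does depend on the graph: we exhibit graphs and games in which the winner is the type that loses on the star.
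\end{abstract}

\section{Introduction}\label{secintro}

In the Moran process \cite{moran} two types of individuals, A and B, compete in a population of constant size $N$. Individuals are replaced one at a time by offspring of the others, fitter individuals being more likely parents. As there are no mutations, one type eventually takes over. The basic question is how the probability of this \textit{fixation} depends on the initial state.

For an unstructured population the answer is well understood, also when the fitnesses come from a game and so depend on the frequencies of the types \cite{taylor,antalscheuring,graphshapes}. If the initial fraction $x$ of A individuals is kept fixed and $N\to\infty$, their fixation probability generically tends to 0 below a \textit{threshold} $x^*$ and to 1 above it. In a coordination game, for instance, $x^*$ is the unstable equilibrium, i.e.\ the fraction of the population that a new convention needs in order to displace the old one.

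Lieberman, Hauert and Nowak \cite{lieberman} placed the individuals on the vertices of a graph and showed that the graph may amplify or suppress selection. One of the few irregular graphs with an exact solution is the star \cite{broomrychtar}. De Souza and Neves \cite{star} extended that solution to frequency-dependent fitnesses and to both birth-death (BD) and death-birth (DB) updating. For BD they recovered the threshold of the unstructured population. For DB they found no threshold at all: the limit is a smooth function of $x$. Their paper closes by calling for a better understanding of more general graphs.

Games on regular graphs have been treated by pair approximation under weak selection \cite{opn}, and constant selection on random networks by approximate \cite{ars} and rigorous \cite{adlam} methods. The results valid for \textit{all} undirected graphs that are closest to ours concern BD updating with a constant relative fitness $r$. For $r>1$, Giakkoupis \cite{giakkoupis} proved that a set $S$ of mutants fixates with probability at least $1-r^{-d_{\min}\sum_{v\in S}1/d_v}$, where the $d_v$ are the degrees and $d_{\min}$ is their minimum. This bound stays away from 1 even for a complete graph with one pendant vertex attached. Goldberg, Lapinskas and Richerby \cite{glr} proved that a single randomly placed mutant fixates with probability at least $e^{c(\log N)^{1/3}}/N$ if $r>1$, and less than any power of $1/N$ if $r<1$. Both papers also construct \textit{strong suppressors}, on which the fixation probability of an advantageous mutant tends to 0. In view of these graphs, one might expect that some structure could blur the threshold, or move it.

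In this paper we will show that for BD updating this never happens. We keep the model of \cite{star}, in which fitnesses depend on the frequencies in the whole population, and place the initial individuals at random. For dominance and coordination games, the threshold is then $x^*$ on \textit{every} sequence of connected, undirected and unweighted graphs. The reason is a more general fact: on no such graph does the frequency move macroscopically against selection before it comes close to an equilibrium, except with a very small probability. For DB updating we will show that, up to a logarithmic factor, the only obstacle to the same behavior is a large star inside the graph. We will also see that coexistence games are a true exception, since in these games the graph can change the winner.

Our proofs use several known ideas. Following ancestral lines backwards in time is the usual duality for voter models \cite{liggett}. The vertex weights $1/d_v$ appear in \cite{ars,diaz}, and their exponential supermartingale in \cite{giakkoupis}. The idea of spending part of the selective advantage in order to discount vertices of low degree is due to \cite{glr}, where sparse cuts also play a central role. Our condition for DB updating is a quantitative form of the one found by Bullo, Fagnani and Franci \cite{bullo} for a deterministic averaging model.

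In Sect.~\ref{secMoran} we define the processes. In Sect.~\ref{secResults} we state the results and reduce the first two of them to an estimate at a fixed time. Sect.~\ref{secAsymp} proves this estimate for each update rule and then treats coexistence games. Sect.~\ref{secconc} discusses what is left open.

\section{The Moran process}\label{secMoran}

By a \textit{graph} we always mean a connected, undirected and unweighted graph $\G$ without loops or multiple edges, on a set $V$ of $N\ge3$ vertices. We write $u\sim v$ if $u$ and $v$ are neighbors, and $d_v$ for the degree of $v$. Each vertex holds one individual. A \textit{configuration} is the set $S\subset V$ of vertices holding an A.

When $|S|=i$, each A has fitness $r_i>0$ and each B has fitness 1. In a BD step, a parent is drawn from the whole population with probability proportional to fitness, and its offspring replaces a uniformly chosen neighbor. In a DB step, a uniformly chosen individual is replaced by the offspring of one of its neighbors, drawn with probability proportional to fitness.

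The $r_i$ may depend on $N$, but not otherwise on the graph. We only assume that
\[
\max_{0<i<N}|r_i-R(i/N)|\stackrel{N\to\infty}{\longrightarrow}0
\]
for some positive continuous function $R$ on $[0,1]$. A game whose pay-off matrix $M$ has positive entries gives
\[
R(z)=\frac{m_{11}z+m_{12}(1-z)}{m_{21}z+m_{22}(1-z)}\;.
\]
Generically, either $R-1$ has constant sign (\textit{dominance}), or $R(0)<1<R(1)$ (\textit{coordination}), or $R(0)>1>R(1)$ (\textit{coexistence}).

Fix $x\in(0,1)$ and let $[Nx]$ be the integer closest to $Nx$. The initial configuration will be a uniformly random set of $[Nx]$ vertices, and $\pi_\G(x)$ will denote the resulting fixation probability of A. For the complete graph \cite{graphshapes}, and for the star with BD updating \cite{star}, the threshold $x^*$ is the point of $[0,1]$, when unique, that maximizes the \textit{fitness potential}
\begin{equation}\label{defL}
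L(z)=-\int_0^z\log R(t)\,dt\;.
\end{equation}

The \textit{temperature} \cite{lieberman} of a vertex $v$ is $\sum_{u\sim v}1/d_u$. We denote the largest temperature by $\Theta$. As the temperatures add up to $N$, we have $1\le\Theta\le N$. Observe that $\Theta$ is of order $N$ exactly when some vertex has of order $N$ neighbors of bounded degree. In this sense the graph contains a macroscopic star.

\section{Fixation probabilities in general graphs}\label{secResults}

For $0<\eps<x<y\le1$, let $\varphi_\G(x,y,\eps)$ be the probability that the fraction of A individuals, started at $x$ as above, enters $[0,x-\eps]$ before it enters $[y,1]$. Our main result is the following.

\begin{theorem}[BD updating]\label{thBD}
Suppose that $R>1$ on $[x,y]$, and let $a>0$. If $N$ is large enough, then
\[
\varphi_\G(x,y,\eps)\le N^{-a}
\]
for every graph $\G$ with $N$ vertices.
\end{theorem}

\begin{theorem}[DB updating]\label{thDB}
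Consider a sequence of graphs with $N\to\infty$.
\begin{enumerate}
\item[(i)] If $\Theta=o(N/\log^4N)$ and $R>1$ on $[x,y]$, then $\varphi_\G(x,y,\eps)=O(N^{-a})$ for every $a>0$.
\item[(ii)] If $\Theta\ge cN$ for some $c>0$, then for the constant relative fitness $1+c/20$ we have $\liminf\varphi_\G(1/2,1,c/20)>0$.
\end{enumerate}
\end{theorem}

The hypothesis on $\Theta$ in (i) holds, for example, if the maximum degree is $o(N/\log^4N)$, or if the minimum degree grows faster than $\log^4N$. Taking $y=1$, and then exchanging the two types, we obtain the thresholds.

\begin{corollary}\label{cor}
Suppose that there is $x^*\in[0,1]$ such that $R(z)<1$ for $z<x^*$ and $R(z)>1$ for $z>x^*$, as in every dominance or coordination game. Then, for $x\in(0,1)$,
\[
\lim_{N\to\infty}\pi_\G(x)=
\begin{cases}0,&x<x^*,\\ 1,&x>x^*.\end{cases}
\]
This holds along every sequence of graphs for BD updating, and along every sequence with $\Theta=o(N/\log^4N)$ for DB updating.
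\end{corollary}

In a coexistence game, $R$ decreases through the value 1 at a point $\bar x$. By Theorem~\ref{thBD}, with probability tending to 1 the BD process on any graph comes close to the frequency $\bar x$. The winner is then decided by a rare fluctuation, and here the graph matters.

\begin{theorem}[BD updating]\label{thCo}
There is a sequence of graphs such that, whenever $R>1$ on $[0,1/2]$, we have $\pi_\G(x)\to1$ for all $x\in(0,1)$.
\end{theorem}

On these graphs a coexistence game with $\bar x\ne1/2$ is thus won by the type that is in the majority at $\bar x$, whatever the fitness potential says. For example,
\[
M=\begin{pmatrix}1&21\\10&10\end{pmatrix}
\]
has $\bar x=11/20$, so that A wins. But (\ref{defL}) is convex with $L(1)\approx0.106>L(0)$, so that B wins on the complete graph and on the star. The same is true for all nearby matrices.

Two hypotheses of Theorem~\ref{thBD} deserve a comment. Directed graphs must be excluded, because on a directed path the first vertex decides the outcome and $\pi_\G(x)\to x$. Arbitrary initial positions must be excluded too. Attach a leaf to each vertex of a complete graph with $n$ vertices, put the As on these $n$ vertices and let them reproduce at rate $3/2$, the Bs at rate 1. As long as all leaves are B, the number $I$ of As has drift at most $-I/2$, and leaves are invaded at total rate $3I/(2n)$. By Jensen's inequality the As die out with probability at least $e^{-3}$, although they start with half of the population.

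We now prepare the proofs. We call a probability \textit{negligible} if it is $O(N^{-a})$ for every $a$, uniformly over the graphs under consideration. Throughout, $N$ is large and the constants $c,C>0$ do not depend on the graph. For weights $h_v\ge0$ we write $h(S)=\sum_{v\in S}h_v$. The initial configuration $S_0$ can be obtained by including each vertex independently with probability $[Nx]/N$ and conditioning on an event of probability at least $1/(N+1)$. Hoeffding's inequality therefore gives
\begin{equation}\label{hoeff}
\PP\big(h(S_0)\le x\,h(V)-\eps\big)\le(N+1)\exp\Big(-\frac{\eps^2}{\max_vh_v}\Big)\qquad\text{if }h(V)\le1\;.
\end{equation}

We pass to continuous time, which changes neither $\pi_\G$ nor $\varphi_\G$. For BD, each individual reproduces at a rate equal to its fitness. For DB, each individual dies at rate 1. Let $S_t$ be the process with a \textit{constant} relative fitness $r\in(1,2]$, and let $\Omega$ be its generator. The estimate we need is that, for all such $r$ and all $\eps,a>0$,
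\begin{equation}\label{key}
\sup_{0\le T\le N^a}\PP\big(|S_T|\le(x-\eps)N\big)\quad\text{is negligible.}
\end{equation}

\begin{lemma}\label{lemred}
For either update rule, if (\ref{key}) holds and $R>1$ on $[x,y]$, then $\varphi_\G(x,y,\eps)$ is negligible.
\end{lemma}

\begin{proof}
Decreasing $\eps$ only increases $\varphi_\G$. We may thus choose $\eps$ and $r\in(1,2]$ so that $r_i\ge r$ whenever $x-\eps\le i/N<y$. The rate at which a vertex turns from B to A increases with the configuration and with the relative fitness, and the rate of the opposite change increases with neither. So the basic coupling \cite{liggett} keeps $S_t$ inside the configuration of the frequency-dependent process until the frequency of the latter leaves $(x-\eps,y)$. It is then enough to show that the probability that $|S_t|\le(x-\eps)N$ for some $t\ge0$ is negligible.

Updates occur at total rate at most $2N$. A time interval of length $\eps/8$ thus contains more than $\eps N/2$ of them with exponentially small probability. Applying (\ref{key}) with $\eps/2$ at the multiples of $\eps/8$ takes care of all $t\le N^a$.

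It remains to see that the expected absorption time is $O(N^3)$, for then $S_t$ is absorbed by time $N^a$ except with probability $O(N^{3-a})$, and $a$ is arbitrary. For BD, the quantity $\sum_{v\in S_t}1/d_v\in[0,N]$ has drift at least $(r-1)/N^2$ until absorption \cite{diaz}. For DB a polynomial bound is known \cite{durocher}, and the one we need is derived after Lemma~\ref{lemflip} below.
\end{proof}

\section{Asymptotics}\label{secAsymp}

For both update rules we will compare the frequency at time $T$ with a weighted frequency at an earlier time, the weights being the distribution of the ancestor of a random individual. This works as long as no vertex has a large weight. For DB the weights are controlled by $\Theta$. For BD they can be large, and most of the work goes into getting around this.

\subsection{DB case}

Let $P$ be the transition matrix of the simple random walk on $\G$. Given $S$, let $p_v=(P\one_S)(v)$ be the fraction of neighbors of $v$ that hold an A. Let $q_v$ be the fraction of neighbors whose type differs from that of $v$, and $\rho_v\le1$ the rate at which $v$ changes type. Set
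\[
\gamma_v=\frac{rp_v}{1+(r-1)p_v}-p_v\;.
\]
Then
\begin{equation}\label{DBbasic}
\Omega\one_S=(P-I)\one_S+\gamma\;,\qquad|\rho_v-q_v|=\gamma_v\ge\frac{r-1}{r}\,q_v(1-q_v)\;.
\end{equation}
For a probability vector $h$, write $h(g)=\sum_vh_vg_v$ and $h^t=h\,e^{t(P-I)}$. By (\ref{DBbasic}), the process $Y_t=h^{T-t}(S_t)$, $0\le t\le T$, has drift $h^{T-t}(\gamma)\ge0$. As $Y_t\in[0,1]$, the expected total drift is at most 1. The next lemma shows that the weighted number of changes of type is bounded too.

\begin{lemma}\label{lemflip}
There is $C_0$, depending only on $r$, such that for every $h$, every $T$ and every initial configuration
\[
\EE\int_0^Th^{T-t}\big(\rho(S_t)\big)\,dt\le C_0\;.
\]
\end{lemma}

\begin{proof}
For a nonnegative function $g_t(v)$ of time and vertex, define
\[
\|g\|=\sup_{h,T}\int_0^Th^{T-t}(g_t)\,dt\;,\qquad(\mathcal Kg)_t=\int_0^te^{-s}g_{t-s}\,ds\;.
\]
The functional $\|\cdot\|$ is monotone and subadditive. We have $\|\mathcal Kg\|\le\|g\|$ by Fubini's theorem, and $\|Pg\|\le\|g\|$ because $h^tP=(hP)^t$. Let $\bar\gamma_t$ and $\bar\rho_t$ be the expectations of $\gamma(S_t)$ and $\rho(S_t)$. We have just seen that $\|\bar\gamma\|\le1$, and we must bound $\|\bar\rho\|$.

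Suppose first that $d_v\ge2$, and let $z_v=\max(2q_v-1,0)$. A change at $v$ turns $q_v$ into $1-q_v$. Its contribution to $\Omega z_v$ is
\[
\rho_v(1-2q_v)\le-q_v+2q_v(1-q_v)+\gamma_v\;.
\]
A change at a neighbor increases $z_v$ by at most $2/d_v$. It can do so only if this is one of the $d_v(1-q_v)$ neighbors agreeing with $v$, and only if $q_v+1/d_v>1/2$. As $d_vq_v$ is an integer and $d_v\ge2$, the last inequality forces $q_v\ge1/3$. So the neighbors contribute at most $6q_v(1-q_v)$. Using (\ref{DBbasic}) and $0\le q_v-z_v\le2q_v(1-q_v)$, we get
\[
\Omega z_v\le-z_v+C\gamma_v\;,\qquad\rho_v\le z_v+C\gamma_v\;.
\]
It follows that $\bar\rho_t(v)\le g_t(v)$, where $g_t=e^{-t}+C\bar\gamma_t+C(\mathcal K\bar\gamma)_t$. Notice that $\|g\|\le1+2C$.

If $d_v=1$, the neighbor $u$ of $v$ has $d_u\ge2$. Now $\rho_v=q_v\in\{0,1\}$ and $\Omega\rho_v\le-\rho_v+\rho_u$, so that $\bar\rho_t(v)\le e^{-t}+(\mathcal KPg)_t(v)$. Altogether, $\|\bar\rho\|\le1+2\|g\|$.
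\end{proof}

If $h_v$ is proportional to $d_v$, then $h^t=h$, and $h(\rho)\ge N^{-2}$ until absorption. The expected absorption time is thus at most $C_0N^2$, as required in Lemma~\ref{lemred}.

\begin{proof}[Proof of Theorem~\ref{thDB}]
(i) Let $h$ be uniform, so that $Y_T=|S_T|/N$, and put $\eta=\sqrt{\Theta/N}$. The degree vector is invariant under $P$, so $(hP^j)_u\le d_u/N$ for all $j\ge0$. By the Cauchy--Schwarz inequality (compare \cite{bullo}),
\[
(hP^{j+1})_v=\sum_{u\sim v}\frac{(hP^j)_u}{d_u}\le\Big(\sum_{u\sim v}\frac{(hP^j)_u}{d_u^2}\Big)^{1/2}\le\eta\;.
\]
As also $1/N\le\eta$, all entries of $h^t$ are at most $\eta$, for all $t$.

Let $Q_t=\int_0^th^{T-s}(\rho(S_s))\,ds$. By Lemma~\ref{lemflip} and Markov's inequality, after any stopping time $Q$ grows by a further $2C_0$ with conditional probability at most $1/2$. Hence $\PP(Q_T>2C_0j)\le2^{-j}$ for $j=1,2,\dots$

Take $\xi=\eps/(2\sqrt\eta)$. The drift of $Y$ is nonnegative and $e^s\le1+s+s^2$ for $|s|\le1$, so $\exp(-\xi Y_t-\xi^2\eta Q_t)$ is a supermartingale. Therefore
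\[
\PP(Y_T\le Y_0-\eps)\le e^{-\xi\eps/2}+\PP(Q_T>\eta^{-1/2})\le Ce^{-c/\sqrt\eta}\;.
\]
This is negligible, because $\eta^{-1/2}/\log N\to\infty$. By (\ref{hoeff}), so is the probability that $Y_0\le x-\eps$. This proves (\ref{key}), and Lemma~\ref{lemred} applies.

(ii) Let $s=c/20$, $r=1+s$ and $x=1/2$, and let $w$ be a vertex of temperature $\Theta$. Condition on the event that $w$ starts as a B and does not die before time 1. Its probability tends to $1/(2e)$. Let $e_v(t)$ be the conditional probability that $v$ holds an A at time $t\le1$. Then $e_w=0$, and $\dot e_v\le(Pe)_v-e_v+s$ for $v\ne w$, because $\gamma_v\le s$. By the maximum principle, all the $e_v(t)$ are bounded by a number $x'=1/2+s+o(1)$. For $v\sim w$ we then have $(Pe)_v\le x'(1-1/d_v)$, which gives
\[
e_v(1)\le x'+s-\frac1{4d_v}\;.
\]
The conditional mean of the frequency at time 1 is thus at most $x'+s-c/4=1/2-3s+o(1)$. By Markov's inequality, this frequency is at most $1/2-s$ with probability bounded away from zero.
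\end{proof}

\subsection{BD case}

For BD updating, the neutral ancestral line jumps from $v$ to a neighbor $u$ at rate $1/d_u$. Its equilibrium weights are proportional to $1/d_v$. A single pendant vertex attached to a complete graph thus ends up with about half of the total weight, and the argument above breaks down.

We will instead tilt the ancestral line towards vertices of high degree, and let selection pay for the tilt. This is possible for a long, but limited, time. We will show that at a suitable moment almost all the weight is of one of two kinds. Either it is so diluted that it can never concentrate again, or it lies in sets so well connected that selection keeps their frequency from falling.

We fix $\eps<x/3$ and put
\[
\lambda=r^{1/3}\;,\qquad\kappa=(\log N)^{-3}\;,\qquad\delta=\kappa^2\;.
\]
For a parameter $\alpha\in[0,1/2]$, define
\[
w_v=\Big(\frac{d_v}N\Big)^{\alpha}\;,\qquad\mu_v=\frac{w_v}{d_v}\;,\qquad c_{uv}=\frac{\max(w_u,w_v)}{d_ud_v}\quad\text{for }u\sim v\;,
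\]
and $c_{uv}=0$ for other pairs. Then
\begin{equation}\label{bounds}
1/N\le\mu_v\le N^{-\alpha}\;,\qquad c_{uv}\ge N^{-2}\quad\text{for }u\sim v\;.
\end{equation}
For functions on $V$ we write
\[
\langle f,g\rangle=\sum_v\mu_vf(v)g(v)\;,\quad f[S]=\langle f,\one_S\rangle\;,\quad\En(f)=\sum_{\{u,v\}}c_{uv}\big(f(u)-f(v)\big)^2\;.
\]
The density of the tilted ancestral line with respect to $\mu$ obeys the heat equation
\begin{equation}\label{heat}
\mu_v\dot f_t(v)=\sum_uc_{uv}\big(f_t(u)-f_t(v)\big)\;.
\end{equation}
This equation preserves nonnegativity and $f_t[V]$, and it does not increase $\max f_t$. We only use initial data with $0\le f_0\le1$ and $f_0[V]\le1$. For these,
\begin{equation}\label{dissip}
\int_0^\infty\En(f_t)\,dt\le\frac12\;,\qquad\int_0^\infty\En(\sqrt{f_t})\,dt\le\log N\;.
\end{equation}
Indeed, $\langle f_t,f_t\rangle\in[0,1]$ has derivative $-2\En(f_t)$. The entropy $\langle f_t,\log f_t\rangle$ lies in $[-1-\log N,0]$ by Jensen's inequality, and its derivative is at most $-4\En(\sqrt{f_t})$, because $(s-t)\log(s/t)\ge4(\sqrt s-\sqrt t)^2$.

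Call an ordered pair of neighbors $(u,v)$ \textit{steep} if $w_u>\lambda w_v$. Put $\ell=\lambda^{1-1/\alpha}$ if $\alpha>0$. If $\alpha=0$ there are no steep pairs, and we put $\ell=0$. A steep pair satisfies
\begin{equation}\label{steep}
c_{uv}=\frac{\mu_v}{d_v}\Big(\frac{d_u}{d_v}\Big)^{\alpha-1}\le\ell\,\frac{\mu_v}{d_v}\;.
\end{equation}

We claim that if $g\ge0$ and $\xi>0$ satisfy $\xi\mu_vg(v)\le\kappa$ for all $v$, then
\begin{equation}\label{drift}
\frac{\Omega e^{-\xi g[S]}}{\xi\,e^{-\xi g[S]}}\le\sum_{u\in S,\,v\notin S}c_{uv}\big((1+\kappa)g(u)-\lambda g(v)\big)+2\ell\,g[V]\;.
\end{equation}
To see this, take neighbors $u\in S$ and $v\notin S$. The offspring of $v$ replaces $u$ at rate $1/d_v$, which contributes at most $(1+\kappa)c_{uv}g(u)$ to the left-hand side. The offspring of $u$ replaces $v$ at rate $r/d_u$, which contributes at most $-(1-\kappa)rw_vg(v)/(d_ud_v)$. If $(u,v)$ is not steep, this is at most $-(1-\kappa)\lambda^2c_{uv}g(v)\le-\lambda c_{uv}g(v)$. If it is steep, we bound the contribution by 0. By (\ref{steep}), the terms $\lambda c_{uv}g(v)$ so lost add up to at most $2\ell\,g[V]$.

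\begin{lemma}\label{lemtransport}
Let $f_t$ solve (\ref{heat}), with $\mu_vf_t(v)\le\delta$ for all $v$ and $t$, and let $\ell T\le\eps/4$. Then
\[
f_0[S_T]\ge f_T[S_0]-\eps
\]
except with probability at most $N^2e^{-\eps/(2\kappa)}$, whatever the initial configuration $S_0$.
\end{lemma}

\begin{proof}
Let $Y_t=f_{T-t}[S_t]$ and $\xi=1/\kappa$, and abbreviate $f=f_{T-t}$. For fixed $S$, (\ref{heat}) gives $\partial_tY=\sum_{u\in S,v\notin S}c_{uv}(f(u)-f(v))$. By (\ref{drift}),
\begin{align*}
\frac{(\partial_t+\Omega)e^{-\xi Y}}{\xi\,e^{-\xi Y}}
&\le\sum_{u\in S,\,v\notin S}c_{uv}\big(\kappa f(u)-(\lambda-1)f(v)\big)+2\ell\\
&\le2\kappa\,\En(\sqrt f)+2\ell\;.
\end{align*}
In the last step we used $\lambda-1\ge2\kappa$ and $s^2-2t^2\le2(s-t)^2$. The bound does not depend on $S$, so (\ref{dissip}) yields $\EE\,e^{-\xi(Y_T-Y_0)}\le N^2e^{2\xi\ell T}$. Markov's inequality finishes the proof.
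\end{proof}

We will return to $\alpha=0$ at the very end. Until then we choose $\alpha$ and $f_0$ by
\[
N^{-\alpha}=\delta^{25}\;,\qquad f_0(v)=\frac1{N\mu_v}=\Big(\frac{d_v}N\Big)^{1-\alpha}\;.
\]
With these choices,
\begin{equation}\label{choices}
f_0[S]=\frac{|S|}N\;,\qquad\mu_vf_t(v)\le\delta^{25}\;,\qquad\ell\le\exp\Big(-c\,\frac{\log N}{\log\log N}\Big)\;.
\end{equation}

We next define the well connected sets. Let $\sigma=(\lambda-1)/4$ and $b=3+2/\sigma$. We have $\kappa\le\sigma$, $s^2\le(1+\sigma)t^2+(1+1/\sigma)(s-t)^2$ and $st\le2t^2+(s-t)^2$. Together these give
\begin{equation}\label{elem}
(1+\kappa)s^2-\lambda t^2\le b(s-t)^2-st/b\qquad\text{for all }s,t\ge0\;.
\end{equation}
Given a time $\tau$, write $f=f_\tau$ and $\psi=\sqrt f$. For a set $U$, and for disjoint sets $U_1$ and $U_2$, let
\[
\Lambda(U)=\En(\psi\one_U)+\ell f[U]\;,\qquad\Gamma(U_1,U_2)=\sum_{u\in U_1,\,v\in U_2}c_{uv}\psi(u)\psi(v)\;.
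\]
Expanding the squares, we find
\begin{equation}\label{split}
\Lambda(U_1)+\Lambda(U_2)=\Lambda(U_1\cup U_2)+2\Gamma(U_1,U_2)\;.
\end{equation}
We say that $U$ is \textit{light} if $f[U]<\delta^{24}$. We say that $U$ is \textit{protected} if it is not light and
\[
\Gamma(U_1,U_2)\ge b^2\Lambda(U)
\]
for every partition $U=U_1\cup U_2$ in which both $f[U_1]$ and $f[U_2]$ are at least $\eps f[U]$. These notions do not involve the random process.

\begin{lemma}\label{lemprot}
If $U$ is protected, then $f[U\cap S_T]\ge(x-2\eps)f[U]$ except with negligible probability, uniformly in $\tau$, $U$ and $T\le N^a$.
\end{lemma}

\begin{proof}
Let $Z=f[U\cap S]/f[U]$ and $F=e^{-Z/\kappa}$. By (\ref{choices}), each vertex has weight at most $\delta$ in $Z$. We may thus apply (\ref{drift}) with $g=f\one_U$ and $\xi=1/(\kappa f[U])$. Together with (\ref{elem}), it gives
\[
\frac{\Omega F}{\xi F}\le b\,\Lambda(U)-\frac1b\,\Gamma(U\cap S,U\setminus S)\;.
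\]
Hence $\Omega F\le0$ when $\eps\le Z\le1-\eps$. When $Z>1-\eps$ we have $\Omega F\le2Ne^{-(1-\eps)/\kappa}$, because updates occur at rate at most $2N$ and each one at most doubles $F$.

By (\ref{hoeff}), initially $Z\ge x-\eps$ except with negligible probability. Start from such a configuration and stop when $Z$ falls below $x-2\eps$, which is larger than $\eps$. By Dynkin's formula, the probability of stopping by time $T$ is at most
\[
e^{(x-2\eps)/\kappa}\big(e^{-(x-\eps)/\kappa}+2NTe^{-(1-\eps)/\kappa}\big)\le(1+2NT)\,e^{-\eps/\kappa}\;.\qedhere
\]
\end{proof}

The core of the proof is the following property of the heat equation, valid on every graph.

\begin{lemma}\label{lemstruct}
There are a time $\tau$ with $\ell\tau\le\eps/4$, and a partition of $V$ into protected sets and a remainder $W$, such that $f=f_\tau$ satisfies
\[
f\big[W\cap\{f>\delta\}\big]\le\eps\;.
\]
\end{lemma}

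\begin{proof}
\textit{Choice of the time.} Fix a constant $\nu$, depending on $r$ and $\eps$, such that
\[
(1+2b^2)^{1+24\eps^{-1}\log(1/\delta)}\le\delta^{-\nu}\;.
\]
Let $D=\delta^{-\nu-13}$ and $J=\lceil\sqrt{\log N}\,\rceil$. By (\ref{choices}), $\ell D^J\to0$. By (\ref{dissip}), for each $j=1,\dots,J$ there is $\tau_j\in[D^j,2D^j]$ with
\[
\En(\sqrt{f_{\tau_j}})\le D^{-j}\log N\;.
\]
Let $V_j$ be the set of vertices at which $f_{\tau_j}>\delta$, but $f_{\tau_i}\le\delta$ for all $1\le i<j$. These sets are disjoint.

Put $\bar f=\sup_{t\ge0}f_t$. The maximal inequality of Rota and Stein \cite{stein} for reversible Markov semigroups states that, for $p>1$,
\[
\sum_v\mu_v\bar f(v)^p\le\Big(\frac p{p-1}\Big)^p\sum_v\mu_vf_0(v)^p\;.
\]
(If $X_t$ is the stationary chain associated with (\ref{heat}), then $f_t(X_t)$ is a reverse martingale whose conditional expectation given $X_0$ is $f_{2t}(X_0)$. So this is Doob's inequality.) The sum on the right is at most 1. With $p=25/24$ we get
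\[
\sum_{j=1}^Jf_{\tau_j}[V_j]\le\delta^{1-p}\sum_v\mu_v\bar f(v)^p\le C(\log N)^{1/4}\;.
\]
We can therefore fix $j$ such that $\tau=\tau_j$ and $f=f_\tau$ satisfy
\begin{equation}\label{pigeon}
f[V_j]\le C(\log N)^{-1/4}\;.
\end{equation}
Since $\ell D^J\to0$, we have $\ell\tau\le\eps/4$ and $\Lambda(V)\le2D^{-j}\log N$.

\textit{The partition.} Start with the single part $V$. Whenever a part $U$ is neither light nor protected, split it along a partition that violates the definition of a protected set. By (\ref{split}), the new parts satisfy $\Lambda(U_1)+\Lambda(U_2)\le(1+2b^2)\Lambda(U)$. Each of them also has $f[U_i]\le(1-\eps)f[U]$, so the procedure ends after at most $1+24\eps^{-1}\log(1/\delta)$ generations. The final parts are light or protected, and
\begin{equation}\label{total}
\sum_U\Lambda(U)\le\delta^{-\nu}\Lambda(V)\le\delta^{12}D^{1-j}\;.
\end{equation}
Let $W$ be the union of the light parts. By (\ref{split}), also $\En(\psi\one_W)\le\delta^{12}D^{1-j}$.

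\textit{The light parts at time 0.} Here we use that the graph is unweighted. For a light part $U$, let $s_U=N^{-1}\sum_{v\in U}\psi(v)$. By (\ref{bounds}) and the Cauchy--Schwarz inequality, $s_U\le f[U]^{1/2}\le\delta^{12}$. Moreover $\sum_Us_U\le1$. Using $c_{uv}\ge N^{-2}$ on the edges and expanding the squares,
\[
\En(\psi\one_U)\ge\frac1{N^2}\sum_{v\in U}d_vf(v)-s_U^2\;.
\]
We sum over the light parts and use (\ref{total}) and $f_0(v)^2\le d_v/N$. The result is
\[
\frac1N\sum_{v\in W}f_0(v)^2f(v)\le2\delta^{12}\;.
\]
On the other hand, $N^{-1}\sum_vf(v)/f_0(v)=f[V]=1$. As $\psi=(f_0^2f)^{1/6}(f/f_0)^{1/3}$, H\"older's inequality with exponents $6$, $3$ and $2$ gives
\[
\langle f_0,\psi\one_W\rangle=\frac1N\sum_{v\in W}\psi(v)\le2\delta^2\;.
\]

\textit{The light parts at the times $\tau_i$.} For $t\le2D^{j-1}$, by (\ref{heat}), (\ref{dissip}) and the Cauchy--Schwarz inequality,
\[
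|\langle f_t-f_0,\psi\one_W\rangle|\le\int_0^t\sqrt{\En(f_s)\,\En(\psi\one_W)}\,ds\le\sqrt{\frac t2\,\En(\psi\one_W)}\le\delta^6\;.
\]
Thus $\langle f_{\tau_i},\psi\one_W\rangle\le3\delta^2$ for all $i<j$. As $f\le\psi$, this implies
\[
f\big[W\cap\{f_{\tau_i}>\delta\}\big]\le3\delta\;.
\]
A vertex with $f>\delta$ either belongs to $V_j$ or has $f_{\tau_i}>\delta$ for some $i<j$. So $f[W\cap\{f>\delta\}]\le f[V_j]+3J\delta$, which tends to 0 by (\ref{pigeon}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thBD}]
By Lemma~\ref{lemred}, it suffices to prove (\ref{key}). Take $\tau$, $f$ and $W$ from Lemma~\ref{lemstruct}, and let $T\le N^a$. The inequalities on the process below hold except with negligible probability.

If $T\le\tau$, Lemma~\ref{lemtransport} and (\ref{hoeff}) give $|S_T|/N\ge x-2\eps$. Otherwise, put $T'=T-\tau$. Lemma~\ref{lemtransport}, applied from time $T'$ on, gives
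\[
|S_T|/N\ge f[S_{T'}]-\eps\;.
\]
Summing Lemma~\ref{lemprot} over the protected sets, of which there are at most $N$,
\[
f[S_{T'}\setminus W]\ge(x-2\eps)f[V\setminus W]\;.
\]

Let $W'=W\cap\{f\le\delta\}$. The weights $\mu_vf(v)\one_{W'}(v)$ are equal to $g_0(v)/d_v$, where $g_0=wf\one_{W'}\le\delta$. Let $g_t$ solve (\ref{heat}) with $\alpha=0$. Then $g_t(v)/d_v\le\delta$ for all $t$. As $\ell=0$ for this equation, Lemma~\ref{lemtransport} applies to it with no restriction on the time. Together with (\ref{hoeff}), it yields
\[
f[S_{T'}\cap W']\ge\sum_{v\in S_0}\frac{g_{T'}(v)}{d_v}-\eps\ge x\,f[W']-2\eps\;.
\]
Finally, $f[V\setminus W]+f[W']\ge1-\eps$ by Lemma~\ref{lemstruct}. Adding up, $|S_T|/N\ge x-6\eps$. As $\eps$ can be taken arbitrarily small, (\ref{key}) follows.
\end{proof}

\subsection{Coexistence games}

We go back to discrete time in order to prove Theorem~\ref{thCo}. Roughly half of the graph will be a refuge, from which it is exponentially hard to expel the As. The other half will be controlled by so few vertices that chance alone can convert it much sooner.

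Given a large integer $k$, take a complete graph $K$ with $n=k^5$ vertices and a complete graph $H$ with $k^4$ vertices. Join them by a single edge, the \textit{bridge}. Add $k^4$ disjoint stars with $k$ leaves each. Link each leaf to $k^2$ vertices of $H$, in such a way that each vertex of $H$ is linked to $k^3$ leaves. This graph has $N=2(k^5+k^4)$ vertices and diameter at most 5. For $u\sim v$, the probability that in a given step the offspring of $u$ replaces $v$ lies between $c/(Nd_u)$ and $C/(Nd_u)$.

\begin{proof}[Proof of Theorem~\ref{thCo}]
Choose $r>1$ and $0<\zeta<x/4$ such that $r_i\ge r$ for $0<i\le(1/2+2\zeta)N$. Let $I$ be the number of As in $K$. If $0<I<n$ and $r_i\ge r$, the ratio between the probabilities that $I$ increases and that it decreases is at least
\begin{equation}\label{bias}
\frac{rI(n-I)/n}{I(n-I)/(n-1)+k^{-4}}\ge r'\equiv\frac{1+r}2\;.
\end{equation}
In particular, this holds whenever $0<I\le\zeta N$, whatever the configuration outside $K$. Initially $I>\zeta N$ with probability tending to 1. By the gambler's ruin estimate, from $\lfloor\zeta N\rfloor$ the variable $I$ reaches 0 before exceeding $\zeta N$ with probability at most $(r')^{-\lfloor\zeta N\rfloor}$. So there is $c_1>0$ such that, with probability tending to 1, $I$ stays positive during the first $e^{c_1N}$ steps.

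It is now enough to prove the following claim: from any configuration, with probability at least $e^{-O(k^{9/2})}$, within $N^2$ steps either A fixates or $I$ vanishes. In fact, as $k^{9/2}=o(N)$, one of these events then occurs within $e^{c_1N}$ steps with probability tending to 1, and we have just excluded the second.

We use two tools. First, a type that is present can be copied to all the centers of the stars by $O(k^4)$ prescribed consecutive steps along shortest paths. This has probability $e^{-O(k^4\log k)}$.

Second, call a step \textit{forbidden} if it replaces a center, or replaces a leaf by the offspring of a vertex of $H$, or uses the bridge. The sum of $1/d_u$ over the corresponding pairs $(u,v)$ is $O(k^3)$, so each step is forbidden with probability $O(k^{-2})$. The \textit{restricted chain} is obtained by conditioning each step on not being forbidden. Let $t_k=\lceil k^{13/2}\rceil$. The probability of a trajectory of $O(t_k)$ steps in the true chain is at least $e^{-O(k^{9/2})}$ times its probability in the restricted chain. In the restricted chain, a given leaf is replaced by the offspring of its center with probability at least $ck^{-6}$ per step. After $t_k$ steps all leaves therefore agree with their centers, except with probability at most $k^5e^{-c\sqrt k}$, and they continue to agree afterwards.

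Suppose now that A has not fixated. Copy B to all the centers and run the restricted chain for $t_k$ steps. With probability tending to 1 the As are then confined to $K\cup H$, which has $N/2$ vertices, so that (\ref{bias}) holds for all $0<I<n$. Keep running the restricted chain. Because of the bias, $I$ arrives at each value between 1 and $n-1$ a bounded number of times in expectation. Each stay lasts $O(N^2/(I(n-I)))$ steps on average. So $I$ reaches 0 or $n$ after $O(N\log N)=o(t_k)$ steps on average, and hence within $t_k$ steps with probability tending to 1.

If $I=n$, copy A to all the centers and run the restricted chain for $t_k$ more steps. With probability tending to 1, all of $K$ and all the stars then hold As. Finally, $k^4$ prescribed steps from leaves to $H$ complete the fixation of A. Multiplying the probabilities of these stages proves the claim.
\end{proof}

\section{Conclusions}\label{secconc}

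The exact solution of \cite{star} displayed two different asymptotic behaviors, and we can now say how representative they are. For dominance and coordination games, the BD threshold of the star is shared by all connected, undirected and unweighted graphs. Amplifiers and suppressors can change the fate of a single mutant a great deal, but in the limit they do not change the fate of a positive fraction of randomly placed mutants. The smooth DB limit is instead exceptional: in these games the threshold can fail only if some vertex has a temperature within a factor $O(\log^4N)$ of $N$. For coexistence games, the rule given by the fitness potential holds on the complete graph and on the star, but not on all graphs.

Our results have some limits. We do not know whether $\Theta=o(N)$ suffices in Theorem~\ref{thDB}(i). Part (ii) shows that no weaker bound on $\Theta$ can do, but it concerns a drop in frequency, and not the final outcome. Our proof of Theorem~\ref{thBD} needs a very large $N$, and we have not tried to find the best rate of convergence. Finally, the game is played with the whole population, as in \cite{star}. When pay-offs come only from the neighbors, the comparison in Lemma~\ref{lemred} is in general not available, and the structure may affect the direction of selection itself \cite{opn}.

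\end{document}
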